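# From Weak Bonds to Sub-Logarithmic Barriers in the Diluted p-Spin Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the diluted $p$-spin model, $p\ge3$, near its zero-temperature dynamical transition, for couplings that have positive density at zero and light tails, such as Gaussian ones. The ground states are those of the $\pm J$ model, yet the logarithmic barrier law predicted for that model fails. We determine the leading asymptotics of the barriers on the limiting Poisson hypertree. We also determine the logarithm of the equilibrium relaxation time of heat-bath dynamics to leading order, when the temperature vanishes and the connectivity tends to its threshold from below, at any relative speed. For standard Gaussian couplings at the threshold, $\log\tau\simeq\beta\log\beta/\sqrt{8\log\log\beta}$. On diluted regular hypertrees with bounded couplings of the same kind, the barriers grow only as a double logarithm.

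---

A recurring explanation of glassy slowing down is that rearranging $n$ degrees of freedom requires of order $\log n$ simultaneous defects. Since $n$ is limited only by the spacing of thermal defects, relaxation times should grow as $\exp(\mathrm{const}\cdot\beta^2)$. Henley proposed this mechanism for diluted ferromagnets [1]. A lower bound of this form was recently proved for the triangular plaquette model [2].

Montanari and Semerjian [3,4] brought the idea to a mean-field glass transition. They considered the diluted $p$-spin model (XORSAT) with couplings $\pm1$, at a distance $\delta$ below the critical connectivity. They found that a finite fraction of the spins face barriers $\Upsilon\log(1/\delta)$, and conjectured $\log\tau\simeq\Upsilon\beta^2/2$ at $\delta=0$. Rigorous work has described the geometry of the ground states [5] and bounded $\tau$ in terms of a point-to-set length [6]. Those bounds are exponentially far apart.

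In this paper we ask what happens when the couplings are Gaussian, or more generally have strengths reaching down to zero. The ground states, the threshold and the rearrangements all stay the same, so one might expect only $\Upsilon$ to change. We prove that the law itself changes, and we compute the new one. Barriers with random couplings have been studied by renormalization on fractal lattices [7], but we know of no treatment of this question.

The idea is as follows. A large rearrangement consists mostly of long strings, and a long string contains a very weak bond. A defect can wait there at almost no cost while the others move, so the number of simultaneous defects ceases to matter. What remains is the cost of flipping single spins with many strong couplings. Such spins are known to affect global mixing times on sparse graphs [8]. Here they control a finite fraction of *all* spins, because immobilizing a density of sites much larger than $\delta$ pushes the system across the transition.

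We now make this precise. The energy of $N$ Ising spins is
$$H(\sigma)=\frac12\sum_a\Big(|J_a|-J_a\prod_{i\in a}\sigma_i\Big).\tag{1}$$
The $\lfloor\gamma N\rfloor$ constraints $a$ are independent uniform $p$-subsets, with $p\ge3$, and the $J_a$ are i.i.d. and symmetric. Violating $a$ costs its *weight* $w_a=|J_a|$. We assume throughout that the law $\rho$ of $w$ satisfies, for some $r>0$,
$$cu\le \mathbb P(w\le u)\le Ku\quad(0<u\le1),\qquad \mathbb P(w>u)\le Ke^{-u^{1+r}}\quad(u>0).\tag{2}$$
The positive constants $c,K$ may change from line to line, but never depend on $N$, $\gamma$ or $T=1/\beta$. The symbol $\asymp$ means equality up to such constants.

Set $k=p-1$ and $\lambda=p\gamma$. As $N\to\infty$, the neighborhood of a spin converges to a rooted hypertree. Each spin has Poisson$(\lambda)$ constraints directly below it, and each constraint has $k$ child spins. Let $f_\lambda(x)=\exp[-\lambda(1-x)^k]$. The threshold $\lambda_{\rm d}=p\gamma_{\rm d}$ is the least $\lambda$ for which $f_\lambda$ has a fixed point in $(0,1)$. That fixed point is $x_{\rm d}=1-\phi=e^{-y}$, where $y>1$ solves $e^y-1=ky$. For $f_{\rm d}=f_{\lambda_{\rm d}}$, elementary calculus gives
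$$f_{\rm d}(x)>x\ \text{ on }[0,1)\setminus\{x_{\rm d}\},\qquad f_{\rm d}'(x_{\rm d})=1,\qquad f_{\rm d}''>0\ \text{ on }[0,x_{\rm d}].\tag{3}$$

Reversing a finite set $A$ of spins in a ground state of the hypertree costs $H(A)$, the total weight of the constraints meeting $A$ an odd number of times. A *rearrangement* is a finite set $F$ that contains the root and has $H(F)=0$. The *barrier* $b$ is the infimum of $\max_jH(A_j)$ over single-flip paths $(A_j)$ from $\emptyset$ to a rearrangement. Any spin may be flipped any number of times.

On the finite graph we use heat-bath dynamics, with rate one per spin, started from the Gibbs measure $\mu$. Let $C_i(t)=\langle\sigma_i(0)\sigma_i(t)\rangle$. We write $C(t)$ for either the upper or the lower limit of $\mathbb E\,C_i(t)$ as $N\to\infty$.

The relevant energy scale $B$ is defined by
$$\delta=\gamma_{\rm d}-\gamma,\qquad \Delta=\delta+T,\qquad L=\log\frac1\Delta,\qquad \mathbb E\,e^{\theta w}=L,\qquad B=\frac{L}{2\theta}.\tag{4}$$
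In statements about barriers we set $T=0$. Under assumption (2) we prove three results.

**(A)** *As $\delta\downarrow0$, the ratio $b/B$ converges in law to a variable equal to $1$ with probability $\phi$, and to $0$ otherwise.*

**(B)** *Let $T\downarrow0$ and $\delta\to0$ with $\delta\ge0$, at any relative speed. For fixed $\alpha$,*
$$C\big(e^{\alpha\beta B}\big)\longrightarrow\begin{cases}\phi,&0<\alpha<1,\\ 0,&\alpha>1.\end{cases}\tag{5}$$

**(C)** *Suppose in addition that $w$ is bounded, and replace the Poisson law on the hypertree by Binomial$(D,q)$ with $D\ge2$ fixed. Let $q_{\rm d}$ be the corresponding threshold and $L=-\log(q_{\rm d}-q)$. As $q\uparrow q_{\rm d}$, we have $b\le K\log L$ with probability tending to one, and $b\ge c\log L$ with probability bounded away from zero.*

By (B), the time $\tau$ at which $C$ crosses any fixed level in $(0,\phi)$ satisfies $\log\tau\simeq\beta B$. Solving (4) gives
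$$B\simeq\frac{L}{\sqrt{8\log L}}\quad\text{(standard Gaussian)},\qquad B\simeq\frac{w_{\max}L}{2\log L}\quad(w_{\max}=\operatorname{ess\,sup}w<\infty).\tag{6}$$

We begin by identifying $B$ as a single-spin barrier. Fix $\eta\in(0,1)$, and let $S$ be the sum of the points of a Poisson process on $(0,\infty)$ with intensity at most $K\rho$. Then
$$\mathbb P\big[S>2(1+\eta)B\big]=o(\Delta).\tag{7}$$
If the intensity is also at least $c\rho$ outside an interval $[0,o(1)]$, then
$$\mathbb P\big[S\ge2(1-\eta)B\big]\ge\Delta^{1-\eta+o(1)}.\tag{8}$$

For (7), take $\theta'=\theta(1+\eta/2)/(1+\eta)$. Jensen's inequality gives $\mathbb Ee^{\theta'w}\le L^{\theta'/\theta}=o(L)$. Hence $\mathbb Ee^{\theta'S}=e^{o(L)}$, and Markov's inequality applies.

For (8), Jensen's inequality also gives $\theta\le K\log L$, so $B\ge cL/\log L$. Write $L=1+\int_0^\infty\theta e^{\theta u}\mathbb P(w>u)\,du$. By (2), the range $u>U:=(2\theta)^{1/r}$ contributes at most $K$. Some $u\le U$ therefore satisfies
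$$e^{\theta u}\,\mathbb P(w>u)\ge L^{1-o(1)}.$$
In particular $\theta u\ge(1-o(1))\log L$. Thus $u\ge c$, and $m=\lceil2(1-\eta)B/u\rceil$ is $O(L/\log L)$. The probability that $m$ points exceed $u$ is at least
$$e^{-K}\big(c\,\mathbb P(w>u)/m\big)^m\ge e^{-\theta um-o(L)}\ge e^{-(1-\eta)L-o(L)},$$
which proves (8).

The lower bound on barriers follows by forbidding some spins to move. Given a set of *blocked* spins, define heights $h(v)\in\{1,2,\dots,\infty\}$ recursively. We have $h(v)\le n+1$ exactly when $v$ is unblocked and every constraint directly below $v$ has a child of height at most $n$. Put $x_n=\mathbb P[h(\text{root})\le n]$, with $x_0=0$. If a rearrangement avoids the blocked spins, induction from its deepest spins shows that $h(\text{root})<\infty$.

Set $u_0=\Delta^{1-\eta/2}$ and $\kappa=\Delta^{1-3\eta/4}$. Discard every constraint of weight at most $u_0$, together with everything below it. The remaining intensity is $\lambda'=\lambda_{\rm d}-O(u_0)$. Block $v$ if the remaining constraints directly below it weigh at least $2(1-\eta)B$ in total.

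Then $x_{n+1}=g(x_n)$. Here $g(x)$ is the probability that $v$ is unblocked and each constraint directly below it has a marked child, when children are marked independently with probability $x$. This function is increasing, and Poisson thinning gives
$$g(x)=f_{\lambda'}(x)\,\mathbb P[S<2(1-\eta)B],$$
where $S$ has intensity $\lambda[1-(1-x)^k]\rho$ on $(u_0,\infty)$. By (8), for small $\Delta$,
$$g(x_{\rm d})\le x_{\rm d}+Ku_0-\Delta^{1-\eta+o(1)}\le x_{\rm d}-2\kappa.\tag{9}$$
Hence $x_n\le x_{\rm d}$ for all $n$.

Every constraint containing a spin is violated either just before or just after that spin flips. A path of energy less than $(1-\eta)B$ therefore never flips a blocked spin, and
$$\mathbb P\big[b\ge(1-\eta)B\big]\ge\phi.\tag{10}$$

Conversely, whenever $h(\text{root})\le n$, there is a rearrangement $F$ within depth $n$. Start from the root, and select the first child of least height in each constraint directly below a selected spin. Every constraint touching $F$ then contains exactly two of its spins, and we regard it as an edge. Thus $F$ is a weighted tree, and for $A\subset F$ the energy $H(A)$ is the weight of the cut between $A$ and $F\setminus A$.

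With nothing discarded or blocked, $x_n$ tends as $\delta\to0$ to the $n$-th iterate of $f_{\rm d}$ at $0$. These iterates increase to $1-\phi$. On $\{h(\text{root})\le n\}$, the barrier is at most the total weight within depth $n$. Since $B\to\infty$,
$$\mathbb P[b\le\eta B]\ge1-\phi-o(1).\tag{11}$$

The main step is the following upper bound. We state it in a form that also serves at positive temperature.

**(D)** *Consider a Poisson hypertree with intensity $\tilde\lambda$ and weight law $\tilde\rho\le2\rho$. Assume $\lambda_{\rm d}-\tilde\lambda\asymp\Delta$ and $s:=\tilde\rho[0,L^{-3}]\asymp L^{-3}$. With probability tending to one as $\Delta\to0$, there is a rearrangement within depth $K\Delta^{-1/2}$ whose spins can be flipped once each, with energy at most $(1+2\eta)B$ and at most $L^K$ violated constraints throughout.*

Together with (10) and (11), this implies (A).

To prove (D), generate the weights in two stages. First draw $w'_a$ from $\tilde\rho$ conditioned to exceed $L^{-3}$. Then independently declare $a$ *weak* with probability $s$, and in that case redraw its weight conditioned to be at most $L^{-3}$. The final weight $w_a$ has law $\tilde\rho$ and satisfies $w_a\le w'_a$.

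Let $S_v$ be the total $w'$-weight directly below $v$. This time discard nothing, and block $v$ if $S_v>2(1+\eta)B$. The resulting tree $F$ is independent of the weak marks. By (7),
$$f_{\tilde\lambda}(x_n)-o(\Delta)\le x_{n+1}\le f_{\tilde\lambda}(x_n).$$

Let $R$ be the first $n$ with $x_n\ge1-1/L$. We work on the event $h(\text{root})\le R$, whose probability tends to one. Define
$$e(x)=\sqrt{(x-x_{\rm d})^2+\Delta},\qquad e_n=e(x_{n-1}),\qquad \pi_n=x_n-x_{n-1}.$$
By (3), $\pi_n\le Ke_n^2$ always, and $\pi_n\ge ce_n^2$ while $x_{n-1}\le1-\xi$. We fix $\xi>0$ so small that $1-x_n$ at least halves at each later step up to $R$. There are $O(\log L)$ such later steps.

Put $\varepsilon=L^{-4}$. Call a height $n\le R$, or a spin of that height, *low*, *middle* or *high* according as $x_{n-1}$ lies below, inside or above $[x_{\rm d}-\varepsilon,x_{\rm d}+\varepsilon]$. Since $e$ is 1-Lipschitz, $e(x)\le Ke_n$ on $[x_{n-1},x_n]$. Comparing sums with $\int dx/e^2$ and $\int dx/e$ gives the first three of the following bounds, and telescoping gives the last:
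$$R\le K\Delta^{-1/2},\qquad \sum_{n\le R}e_n\le KL,\qquad \sum_{n\text{ low or high}}e_n\le K\log L,\qquad \sum_{n\text{ middle}}\pi_n\le3\varepsilon.\tag{12}$$

Labelled by heights, $F$ is a multitype branching process. A spin of height one has no offspring. The offspring of a spin of height $n\ge2$ are stochastically dominated by

> one child of height $n-1$, plus independent Poisson$(K\pi_j)$ numbers of children of each height $j<n$, all with independent edge weights distributed as $w'$.

To see this, mark each constraint directly below the spin by the least height of its children. The marks form a Poisson process whose intensity at $j$ is at most $K\pi_j$. Condition on the largest mark being $n-1$, and single out the first constraint with that mark according to independent uniform tags. Given its tag, the other constraints form a Poisson process of smaller intensity. The remaining condition, that the spin be unblocked, is a decreasing event, so Harris's inequality preserves the domination.

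In particular, given $h(v)$, both $e^{S_v}$ and $e^{\#\text{children of }v}$ have mean at most $K$.

We next estimate sizes. Fix an interval $I$ of heights with least element $n_0$. For $n\in I$, let $m_n$ be the mean number of descendants with height in $I$ of a spin of height $n$, itself included, in the dominating process. Then $m_{n_0}=1$ and
$$m_{n+1}=m_n+d_n,\qquad d_n=d_{n-1}+K\pi_nm_n,\qquad d_{n_0-1}=1.$$
We have $\pi_n\le Ke_n^2$ and $e_{n+1}\le e_n+\pi_n$. So the quantity $e_nm_n+d_{n-1}$ grows by a factor of at most $1+Ke_n$ from $n$ to $n+1$, and
$$m_n\le Ke_n^{-1}\exp\Big(K\sum_{j\in I}e_j\Big).\tag{13}$$
By (12), $F$ has mean size at most $e^{KL}$. The mean number of high spins is at most $L^K$, and so is the mean size of the subtree of a low spin.

Now remove the high spins and *cut* every weak edge joining two middle spins. Call the resulting components *pieces*. For $v\in F$ not high, let $P_v$ consist of $v$ and the descendants reached from it without crossing a cut edge. Every piece has this form. The next three estimates hold conditionally on $h(v)$.

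(i) The number $X_v$ of cut edges hanging below $P_v$ satisfies $\mathbb E2^{X_v}\le3$. We use induction on the height. A low child contributes a factor $1$, and a middle child contributes a mean factor of at most $2s+3(1-s)=3-s$. The domination and (12) give $\mathbb E2^{X_v}\le(3-s)e^{K\varepsilon}$. This is at most $3$ because $\varepsilon=o(s)$. Hence $\mathbb P[X_v>L^2]\le3\cdot2^{-L^2}$.

(ii) Let $y_n=\mathbb E\big[|P_v|\,\big|\,h(v)=n\big]$. For middle $n$,
$$y_n\le L^K+(1-s)(1+K\varepsilon)\max_{j<n}y_j,$$
so all $y_n$ are bounded by some $Q=L^K$. We claim that $\mathbb Ee^{z|P_v|}\le e^{2zy_n}$ for $z=c/Q^2$.

Let $Y$ be the sum of $y_{h(v')}$ over the children $v'$ joined to $v$ by uncut edges. Then $\mathbb EY=y_n-1$, and $Y$ is at most $Q$ times the number of children. By induction,
$$\mathbb Ee^{z|P_v|}\le e^z\,\mathbb Ee^{2zY}\le e^z\big[1+2z(y_n-1)+Kz^2Q^2\big]\le e^{2zy_n}.$$
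With $n_*=Q^2L^2$, it follows that $\mathbb P[|P_v|>n_*]\le2e^{-cL^2}$.

(iii) Fix $\zeta>0$ with $(1-3\zeta)(1+r)\ge1+\zeta$, and call a spin $v'$ *heavy* if $S_{v'}>L^{1-\zeta}$. Explore $P_v$ from the top. Each new spin is heavy with conditional probability at most $Ke^{-L^{1-\zeta}}$. So the first $n_*$ spins include at least $L^{2\zeta}$ heavy ones with probability at most
$$\big(Kn_*e^{-L^{1-\zeta}}\big)^{L^{2\zeta}}\le e^{-cL^{1+\zeta}}.$$
By (2), the probability that an edge directly below a given spin weighs more than $w_*=L^{1-3\zeta}$ obeys the same bound.

These probabilities still vanish after multiplication by $\mathbb E|F|\le e^{KL}$. Combining this with Markov's inequality, we find that with probability tending to one:

- every piece has at most $n_*$ spins, $L^{2\zeta}$ heavy spins and $L^2+1$ adjacent cut edges;
- every edge of $F$ weighs at most $w_*$, and $\log|F|\le KL$;
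- no high spin is heavy, and at most $L^K$ edges touch the high spins.

It remains to order the flips. We use the standard centroid bound: a tree with $n$ vertices and total edge weight at most $S$ at each vertex has an ordering whose cuts weigh at most $S\log_2n$. To obtain it, put first a vertex whose branches have at most $n/2$ vertices each, then order the branches recursively, one after another.

Within a piece, delete at most $L^{2\zeta}$ edges so that each component has at most one heavy spin, and flip the components in succession. The deleted edges contribute at most $L^{2\zeta}w_*=L^{1-\zeta}$. Subtrees without heavy spins are flipped in centroid order, at a cost $O(L^{1-\zeta}\log L)$.

A heavy spin $v$ is unblocked, so its edges weigh at most $2(1+\eta)B+w_*$ in total. Split its branches greedily into two groups, each attached to $v$ by weight at most $(1+\eta)B+w_*$. Flip the first group branch by branch, then $v$, then the second group. The internal energy of a piece thus never exceeds
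$$(1+\eta)B+O(L^{1-\zeta}\log L).\tag{14}$$

Each component left by removing the high spins is a tree of pieces joined by cut edges. Flip its pieces in centroid order. A cut edge violated during the flipping of a piece is also violated just before or just after that piece. So $O(L^3)$ cut edges are violated at any time, and they cost $O(1)$ in total.

Finally, flip the high spins in centroid order. After each one, flip the components hanging from it, one at a time. This adds $O(L^{1-\zeta}\log L)$. Since $B\ge cL/\log L$, the total energy is at most $(1+2\eta)B$. Each violated edge touches a high spin, lies in the current piece, or is one of $O(L^3)$ cut edges, so there are at most $L^K$ of them. This proves (D) and (A).

We now turn to the dynamics. The Arrhenius law cannot simply be invoked, since the rearrangements grow as $T\to0$. We use one external result [9]: random $p$-XORSAT is satisfiable with probability tending to one for $\gamma<\gamma_{\rm c}$, where $\gamma_{\rm c}>\gamma_{\rm d}$.

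Given the hypergraph, the probability of satisfiability is $2^{\text{rank}-\lfloor\gamma N\rfloor}$. The constraints are therefore linearly independent modulo 2 with probability tending to one. On that event, they are violated independently under $\mu$, with probabilities $1/(1+e^{\beta w_a})$.

Let $P_t$ be the semigroup of the dynamics. Its Dirichlet form is
$$\mathcal E(\psi)=\sum_{\{\sigma,\sigma'\}}\frac{\mu(\sigma)\mu(\sigma')}{\mu(\sigma)+\mu(\sigma')}\,[\psi(\sigma)-\psi(\sigma')]^2,$$
where the sum runs over pairs differing at one spin. Each coefficient lies between $\frac12\min(\mu(\sigma),\mu(\sigma'))$ and that minimum. By the spectral theorem, $P_t$ is positive semidefinite on $L^2(\mu)$, and
$$\mathcal E(P_t\sigma_i)\le1/t,\qquad \|\psi-P_t\psi\|^2\le t\,\mathcal E(\psi).\tag{15}$$

For the upper bound on $C(t)$ we combine paths of small cutwidth, as in [10], with the Edwards–Sokal coupling [11]. Given $\sigma$, *open* each satisfied constraint independently with probability $1-e^{-\beta w_a}$. The joint law of $\sigma$ and the open set $\omega$ is
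$$\nu(\sigma,\omega)\propto\mathbf 1\{\sigma\text{ satisfies }\omega\}\prod_{a\in\omega}(e^{\beta w_a}-1).$$
Constraints are open independently, with probabilities $\tanh(\beta w_a/2)$. By (2), $\mathbb E[1-\tanh(\beta w/2)]\asymp\mathbb Ee^{-\beta w}\asymp T$. Since also $T\le e^{-L}$, the local limit of the open hypergraph satisfies the hypotheses of (D).

Fix parameters $R,W,n$. Call $\omega$ *good* if the open hypergraph has a rearrangement $F$ of $i$ within distance $R$ with the following property. Its spins can be flipped once each, violating at most $n$ open constraints, of total weight at most $W$, at any time. Choose one such ordering for each good $\omega$. Let $V$ count the spins within distance $R$ of $i$ in the full graph, together with the constraints touching them.

Start the chosen path from $(\sigma,\omega)$ drawn from $\nu$. Suppose that at step $j$ it visits $\tilde\sigma$ and violates exactly the set $Z\subset\omega$ of open constraints. Then
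$$\nu(\sigma,\omega)\le e^{\beta W}\nu(\tilde\sigma,\omega\setminus Z).$$
Given $j$, $Z$ and $\tilde\sigma$, the set $\omega\setminus Z$ determines $\omega$, and hence $\sigma$. Summing over $\omega$, $j$ and $Z$, the probability of visiting $\tilde\sigma$ is at most $(V+1)^{n+1}e^{\beta W}\mu(\tilde\sigma)$.

This bound applies to both ends of every step. Write $\sigma^F$ for $\sigma$ with $F$ reversed. The Cauchy–Schwarz inequality along the path gives
$$\nu\big([\psi(\sigma)-\psi(\sigma^F)]^2;\ \omega\text{ good}\big)\le\Gamma\,\mathcal E(\psi),\qquad \Gamma=2(V+1)^{n+2}e^{\beta W}.$$
For good $\omega$, reversing $F$ preserves $\nu$ and changes the sign of $\sigma_i$. Taking $\psi=P_t\sigma_i$, which is bounded by one, we obtain
$$C_i(t)=\nu(\sigma_i\psi)\le\nu(\omega\text{ not good})+\sqrt{\Gamma/t}.\tag{16}$$

By (D), we may take $R=K\Delta^{-1/2}$, $n=L^K$ and $W=(1+2\eta)B$. Markov's inequality gives $\log(V+1)\le KR$ with probability tending to one. As $\Delta\ge T$,
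$$\log\Gamma\le\beta W+(\log\beta)^K\sqrt\beta=\beta W+o(\beta).$$
Since $\eta$ is arbitrary, this proves (5) for $\alpha>1$.

We may instead take $R,W,n$ to be large constants. The argument for (11) then makes $\omega$ good with probability at least $1-\phi$, up to an arbitrarily small error, while $\log\Gamma=O(\beta)$. Hence $C(e^{\alpha\beta B})\le\phi+o(1)$ for every $\alpha>0$.

The lower bound on $C(t)$ requires a slowly varying function that predicts $\sigma_i$. Expanding $\langle\sigma_i-\psi,P_t(\sigma_i-\psi)\rangle\ge0$ and using (15) gives
$$C_i(t)\ge2\langle\sigma_i\psi\rangle-\langle\psi^2\rangle-2\sqrt{t\,\mathcal E(\psi)}.\tag{17}$$
We build $\psi$ with an errors-and-erasures decoder, of a kind familiar in coding theory [12]. Take the neighborhood of $i$ of fixed depth $n$, with constraints discarded and spins blocked as in (9). Messages are passed upward by the following rules.

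- A spin that is blocked or at depth $n$ sends its own value.
- A constraint $a$ proposes $\operatorname{sign}J_a$ times the product of its children's messages.
- Any other spin sends the common value of its nonzero proposals, if there are some and they agree. Otherwise it sends $0$.

Let $\psi$ be the message of $i$. Call a nonzero message or proposal *right* if it equals the spin it concerns, and *wrong* otherwise.

The bounds below depend only on this neighborhood. Since $0\le C_i(t)\le1$, local convergence lets us average them on the limiting hypertree. There, each remaining constraint is violated with probability at most $e^{-\beta u_0}\le\exp(-\Delta^{-\eta/2})=o(\kappa^5)$. Also, by (3) and $u_0=o(\kappa)$,
$$f'_{\lambda'}(x)\le1-c\kappa\qquad(x\le x_{\rm d}-\kappa).\tag{18}$$

We claim that each message is $0$ with probability at most $x_{\rm d}-\kappa$, and wrong with probability at most $\kappa^4$. This holds at depth $n$. Suppose it holds for the children of a spin, with probability $x$ of a zero. The right and wrong proposals then have independent Poisson counts, of total mean $\lambda'(1-x)^k$. The wrong ones have mean
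$$\chi\le\lambda'k(1-x)^{k-1}\kappa^4+o(\kappa^5).$$
By (9), the new message is $0$ with probability at most $g(x)+\chi\le x_{\rm d}-\kappa$. By (18), it is wrong with probability at most
$$f_{\lambda'}(x)(e^{\chi}-1)\le f'_{\lambda'}(x)\kappa^4+o(\kappa^5)\le\kappa^4.$$
This proves the claim. The first two terms of (17) therefore average to at least $\phi-o(1)$.

Call a spin *pivotal* if changing its message from right to wrong changes $\psi$. To count pivotal spins, follow the two versions of the message up the tree. Give the pair score $0$ if they agree, $\kappa^2$ if they are $\{\text{right},0\}$, and $1$ otherwise.

Summing over paths contributes a factor $\lambda'k$ per generation, and the other constraints at each step remain an independent Poisson family. A difference disappears if the parent is blocked or a sibling sends $0$. The remaining cases are as follows, with the factor $\lambda'k$ included.

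- The constraint on the path is violated, or a sibling message or another proposal is wrong. This has total weight at most $K\kappa^4$, and multiplies the score by at most $\kappa^{-2}$.
- There is no such error and no other nonzero proposal. This has weight at most $f'_{\lambda'}(x)\le1-c\kappa$, and preserves the score.
- There is no such error and another proposal is right. This has weight at most $K$. The pair $\{\text{right},0\}$ disappears and any other differing pair becomes $\{\text{right},0\}$, so the score is multiplied by at most $\kappa^2$.

Each generation thus multiplies the mean total score by at most $1-c\kappa+K\kappa^2$. So the mean number of pivotal spins at depth $\ell$ is at most $\kappa^{-2}(1-c\kappa)^\ell$.

Only blocked spins and spins at depth $n$ contribute to $\mathcal E(\psi)$. For a blocked spin $j$, let $H_j$ be the violated weight among the remaining constraints directly below it. Of two configurations differing only at $j$, one has $H_j\ge(1-\eta)B$. The contribution of $j$ is therefore at most
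$$4\,\mu\big[H_j\ge(1-\eta)B,\ j\text{ pivotal}\big].$$
After averaging over the disorder, these two events are independent, because being pivotal does not depend on anything below $j$. Each constraint contributes a factor $2/(1+e^{-\beta w_a})\le2$ to $\langle e^{\beta H_j}\rangle$, so $\mathbb E\langle e^{\beta H_j}\rangle\le e^{\lambda'}$. On average, $\mathcal E(\psi)$ is consequently bounded by
$$K\kappa^{-3}e^{-(1-\eta)\beta B}+4\kappa^{-2}(1-c\kappa)^n.\tag{19}$$

Let $n\to\infty$ after $N\to\infty$. Since $\theta\le K\log\log\beta$, we have $\log\kappa^{-3}\le6\theta B=o(\beta B)$. So (17) gives $C(e^{\alpha\beta B})\ge\phi-o(1)$ whenever $\alpha<1-\eta$. This completes the proof of (B).

We finally prove (C), which shows how little of the barrier survives when single flips have bounded cost. The recursion is now $f(x)=[1-q(1-x)^k]^D$. Writing $x=(1-y)^D$, its threshold is
$$q_{\rm d}=\min_{0<y\le1}\frac{y}{[1-(1-y)^D]^k}.$$
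With $v=1-y$, the logarithmic derivative of this ratio is
$$\frac1y\Big[1-\frac{kDv^{D-1}}{1+v+\dots+v^{D-1}}\Big].$$
The bracket increases from $1-k$ to $1$, with positive derivative in the interior. So the minimum is unique, interior and nondegenerate, and $q_{\rm d}<1$. At the threshold, $f(x)-x$ again has a quadratic zero $x_{\rm d}\in(0,1)$, and (12) holds with $\Delta=q_{\rm d}-q$.

Repeat the proof of (D) without blocking. Among the $D$ slots below a spin of height $n$, single out the first one with mark $n-1$. The other slots are then independent, and each carries mark $j$ with probability at most $K\pi_j$. The offspring domination therefore persists.

The total weight at each spin is now bounded. So the centroid ordering costs $O(\log L)$ on each piece and on the high spins, while cut edges cost $O(1)$. This gives $b\le K\log L$.

For the converse, fix $w_0>0$ with $\mathbb P(w>w_0)>0$. An *$m$-trap* is a full descendant subtree that ends at depth $m$, in which every spin above that depth has exactly two constraints directly below it, both heavier than $w_0$. Consider paths between zero-energy configurations of a trap that differ at its top spin. Let $b_m$ be the minimum, over such paths, of the largest number of violated trap constraints. Clearly $b_m\ge1$ for $m\ge1$. We claim that $b_{m+2}\ge b_m+1$.

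Suppose that such a path in an $(m+2)$-trap never violates more than $b_m$ constraints. Each second-generation spin tops an $m$-trap. Whenever that spin changes between consecutive zero-energy times of its own trap, choose an intermediate time at which this trap has $b_m$ violations. At that time all other constraints are satisfied.

List the chosen times in order, together with the start and the end. At every listed time, the top two layers of constraints are satisfied. Between consecutive listed times, only the spins for which these two times were chosen can have changed in the second generation. Indeed, the trap of any other such spin has zero energy at both times, so a change would create a listed time in between.

But two configurations that satisfy the top two layers and differ at the top must differ in at least four second-generation spins. The top spin is therefore the same at all listed times, a contradiction. Hence $b_m\ge m/2$ for odd $m$.

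A spin tops an $m$-trap with probability at least $\exp(-K^m)$. Choose an odd $m\asymp\log L$ for which this exceeds $\Delta^{1/2}$, and block these spins. A path of energy less than $w_0m/2$ must end in a rearrangement that avoids them.

The children of such a spin have height $m$, so $x_{n+1}\le f(x_n)-\Delta^{1/2}$ for $n\ge m$. Let $\bar x=x_{\rm d}+O(L^K\Delta)$ be the $m$-th iterate of $f$ at $x_{\rm d}$. Then $x_m\le\bar x$ and $f(\bar x)-\bar x=O(\Delta)$, so $x_n\le\bar x$ for every $n$. Thus $b\ge w_0m/2$ with probability at least $1-x_{\rm d}-o(1)$, which proves (C).

These results neither prove nor contradict the predictions of [3] for couplings exactly $\pm1$. They show that those predictions are unstable. Redrawing any fixed positive fraction of the couplings uniformly from $[-1,1]$ produces a law satisfying (2). The barriers then become $o(\log(1/\delta))$, and at the threshold
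$$\log\tau\simeq\frac{\beta\log\beta}{2\log\log\beta},$$
whatever the fraction and whatever $p$. Temperature enters through $\delta+T$, whereas the crossover proposed in [3] lies at $\delta\sim e^{-\beta}$.

Our estimates give leading orders only, and the corrections vanish slowly. They also leave open the approach to the transition line at $\gamma>\gamma_{\rm d}$, where a crossover to mode-coupling behavior is expected.

---

[1] C. L. Henley, Phys. Rev. Lett. **54**, 2030 (1985).

[2] L. Bartholdi, I. Hartarsky and I. Mitrofanov, arXiv:2606.16259.

[3] A. Montanari and G. Semerjian, Phys. Rev. Lett. **94**, 247201 (2005); cond-mat/0412023.

[4] A. Montanari and G. Semerjian, J. Stat. Phys. **124**, 103 (2006); cond-mat/0509366.

[5] M. Ibrahimi, Y. Kanoria, M. Kraning and A. Montanari, Ann. Appl. Probab. **25**, 2743 (2015); D. Achlioptas and M. Molloy, Random Struct. Alg. **46**, 197 (2015); P. Gao and M. Molloy, arXiv:1309.6651.

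[6] A. Montanari and G. Semerjian, J. Stat. Phys. **125**, 23 (2006).

[7] C. Monthus and T. Garel, arXiv:1304.2134.

[8] E. Mossel and A. Sly, Ann. Probab. **41**, 294 (2013); arXiv:0903.2906.

[9] O. Dubois and J. Mandler, Proc. 43rd FOCS, 769 (2002); B. Pittel and G. B. Sorkin, Combin. Probab. Comput. **25**, 236 (2016).

[10] N. Berger, C. Kenyon, E. Mossel and Y. Peres, Probab. Theory Relat. Fields **131**, 311 (2005).

[11] R. G. Edwards and A. D. Sokal, Phys. Rev. D **38**, 2009 (1988).

[12] T. Richardson and R. Urbanke, IEEE Trans. Inf. Theory **47**, 599 (2001).
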